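# Closed-Form Blind Source Separation at Every Unitary Mixing Matrix: New Centroids and Bounds on Their Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A centroid is a fixed list of linear combinations of sensor cumulants from which the mixing matrix is to be found. The bicomplex centroids of Zarzoso and Nandi treat two sources, and at every order they fail on some complex mixtures. We consider noiseless pre-whitened mixtures and any order $\beta\ge3$ at which at most one source cumulant vanishes. For two sources, a new pair of bicomplex centroids identifies every mixing matrix through a quadratic formula. It has 8 real components at odd orders and 6 at even orders (4 and 5 for real mixtures), and no smaller centroid always determines the cumulant tensor. For $r$ sources, almost every centroid with twice as many components as unknowns has a Lipschitz inverse, and yields the mixing matrix by a rational formula followed by diagonalization. At odd orders the factor two is asymptotically optimal: the least size allowing a Lipschitz inverse lies between $r^2$ and $r^2+r$ for real mixtures, and between $2r^2$ and $2r^2+2r$ for complex ones. At even orders a constant-factor gap remains for large $r$.

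## 1. INTRODUCTION

This paper concerns the blind separation of $r\ge2$ independent, zero-mean, unit-variance sources $x$ from noiseless instantaneous mixtures. After pre-whitening, the observation is

$$z=Qx,\qquad Q=[q_1,\dots,q_r]\in G. \tag{1}$$

For real mixtures, $x$ is real, $G=O(r)$, and we put $\delta=1$. For complex mixtures, $G=U(r)$ and $\delta=2$. Two mixing matrices are *equivalent* if they differ only in the order and phases of their columns.

For $r=2$, Zarzoso and Nandi [1] constructed bicomplex combinations of cumulants of any order whose phase carries the parameters of $Q$. Their theorem unifies the EML, AEML, AML, MaSSFOC and MaSSTOC estimators. They observed that some of these deteriorate near a mixing angle of $45^\circ$ and left the matter for further study. They handle larger $r$ by the iterative pairwise sweeps of Comon [2].

Other analytic two-signal solutions [3, 4, 5] start from the full cumulant tensor, which for two complex signals has 12 real coordinates at order three and 9 at order four. FOBI [6] uses one $r\times r$ cumulant matrix, but fails when two kurtoses coincide. Sheehan and Davies [7] proved that $O(r^2)$ random combinations suffice for real fourth-order mixtures with kurtoses bounded away from zero, and report numerical recovery from $2r(r+1)$ combinations. For a general semialgebraic model of dimension $d$, generic identification takes $d+1$ linear measurements [8], and $2d+1$ allow a Lipschitz inverse [9]. We know of no lower bound for model (1) beyond the count of parameters. Topological lower bounds for linear measurements were developed in quantum tomography [10, 11], and we borrow that point of view.

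We improve the theorem of [1] by removing its exceptional mixtures and by allowing any number of sources. We also determine the necessary size, exactly for two sources and to leading order in $r$ at odd orders.

Throughout, $^*$ is conjugation, $^H$ is conjugate transposition, $\mathrm j^2=-1$, and norms are Euclidean. Fix $\beta\ge3$. As in [1], the tensor $K$ has entries $\mathrm{Cum}[z_{i_1},z_{i_2}^*,z_{i_3},\dots]$, with $\beta$ arguments. Multilinearity and independence give

$$K=\sum_{i=1}^r\kappa_i\,\tau(q_i),\qquad \tau(q)=q\otimes q^*\otimes q\otimes\cdots. \tag{2}$$

The source cumulants $\kappa_i$ are complex for complex mixtures of odd order, and real otherwise. Let $X$ be the closed cone of all tensors (2), and $\mathcal V$ its real span. Up to scale, every element of $X$ comes from actual sources. Indeed, one may multiply a Gaussian density by $1+f$, where $f$ is small, bounded, orthogonal to the polynomials of degree below $\beta$, and has prescribed moments of order $\beta$. We call $K$ *admissible* if at most one $\kappa_i$ is zero.

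A *centroid of size $N$* is a real-linear map $L:\mathcal V\to\mathbb R^N$. It is *complete* if it is injective on $X$. It is *stable* if, for some constant $C$,

$$\|K-K'\|\le C\,\|LK-LK'\|\qquad(K,K'\in X). \tag{3}$$

The following table gives the number $d$ of real parameters in (2) and our results on size.

| Mixture, order | $d$ | Least complete or stable size, $r=2$ | Least stable size $N$, any $r\ge2$ |
|---|---|---|---|
| real, odd | $r(r+1)/2$ | 4 | $r^2\le N\le r^2+r$ |
| complex, odd | $r(r+1)$ | 8 | $2r^2\le N\le 2r^2+2r$ |
| real, even | $r(r+1)/2$ | 5 | $3r^2/4<N\le r^2+r$ |
| complex, even | $r^2$ | 6 | $r^2\le N\le 2r^2$ |

## 2. LIMITS OF THE EXISTING CENTROIDS

For two sources, phases can be absorbed into $x$ so that

$$Q=Q(\theta,\alpha)=\begin{bmatrix}\cos\theta&-e^{-\mathrm j\alpha}\sin\theta\\ e^{\mathrm j\alpha}\sin\theta&\cos\theta\end{bmatrix}.$$

Let $\kappa^z_{\beta-t,t}$ be the entry of $K$ whose indices are $\beta-t$ ones followed by $t$ twos. Theorem 1 of [1] exhibits linear combinations of these entries that factor into a bicomplex exponential and a source term. Its authors noted that the exponential of $4\theta$ loses $\alpha$ at $\theta=\pi/4$. In fact, no choice of weights on these entries gives a complete centroid.

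**Proposition 1.** *Consider complex mixtures with $\theta=\pi/4$. If $\beta$ is even and $\kappa_1=\kappa_2$, the entries $\kappa^z_{\beta-t,t}$ do not depend on $\alpha$. If $\beta$ is odd, their values are compatible with every $\alpha$, for suitable source cumulants.*

*Proof.* Apply (2). For even $\beta$, the entry equals $2^{-\beta/2}(\kappa_1+\kappa_2)$ when $t$ is even and $2^{-\beta/2}e^{-\mathrm j\alpha}(\kappa_1-\kappa_2)$ when $t$ is odd. For odd $\beta$, the two values are $2^{-\beta/2}(\kappa_1-e^{-\mathrm j\alpha}\kappa_2)$ and $2^{-\beta/2}(e^{\mathrm j\alpha}\kappa_1+\kappa_2)$. For each $\alpha$, this last pair is an invertible linear function of $(\kappa_1,\kappa_2)$. ∎

## 3. A COMPLETE BICOMPLEX SOLUTION FOR TWO SOURCES

### 3.1. Bicomplex Numbers

Following [1], we identify the bicomplex number $a+\mathbf jb$ with the matrix $\begin{bmatrix}a&-b^*\\ b&a^*\end{bmatrix}$, which is determined by its first column. These numbers form the quaternion algebra. Take the Pauli matrices

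$$\sigma_1=\begin{bmatrix}0&1\\1&0\end{bmatrix},\quad \sigma_2=\begin{bmatrix}0&-\mathrm j\\ \mathrm j&0\end{bmatrix},\quad \sigma_3=\begin{bmatrix}1&0\\0&-1\end{bmatrix}.$$

The units $e_a=-\mathrm j\sigma_a$ anticommute and satisfy $e_a^2=-1$ and $e_1e_2=e_3$, cyclically. Bicomplex conjugation changes their signs.

As in the Jacobi step of [3], we describe the mixture by the unit vector

$$n=(\sin2\theta\cos\alpha,\ \sin2\theta\sin\alpha,\ \cos2\theta)^T,\qquad \mathbf n=\sum_an_ae_a .$$

The projectors $P_i=q_iq_i^H$ are $P_{1,2}=\frac12(I\pm\sum_an_a\sigma_a)$. Knowing $Q$ up to equivalence is therefore the same as knowing $\pm n$.

### 3.2. A Pair of Centroids at Every Order

Contract $K$ over consecutive pairs of trailing indices until a tensor $\tilde K$ of order three or four remains. Since $\|q_i\|=1$, it has the form (2) with the same $\kappa_i$. For $a=1,2,3$, define a bicomplex number $w_a$ as follows.

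- If $\beta$ is odd, the first column of $w_a$ has entries $\sum_{k,l}\tilde K_{ikl}(\sigma_a)_{kl}$, $i=1,2$.
- If $\beta$ is even, form the Hermitian matrix $(H_a)_{im}=\sum_{k,l}\tilde K_{iklm}(\sigma_a)_{kl}$, and put $w_a=\operatorname{tr}H_a+\sum_b\operatorname{tr}(\sigma_bH_a)\,e_b$.

Write $\gamma=\kappa_1+\kappa_2$ and $\eta=\kappa_1-\kappa_2$.

**Theorem 2.** *Let $r=2$, $\beta\ge3$, and*

$$\xi_1=e_2w_3-e_3w_2,\qquad \xi_2=e_3w_1-e_1w_3. \tag{4}$$

*For every real or complex mixture (1),*

$$\xi_1=(n_3e_2-n_2e_3)\,\psi,\qquad \xi_2=(n_1e_3-n_3e_1)\,\psi, \tag{5}$$

*where $\psi=Q(\theta,\alpha)(\kappa_1-\mathbf j\kappa_2)$ for odd $\beta$, and $\psi=\eta+\gamma\mathbf n$ for even $\beta$. The number $\rho=|\psi|^2$ equals $|\kappa_1|^2+|\kappa_2|^2$ for odd $\beta$, and twice this for even $\beta$.*

*Proof.* We have $q_1^H\sigma_aq_1=n_a=-q_2^H\sigma_aq_2$. For odd $\beta$, the first column of $w_a$ is thus $n_a(\kappa_1q_1-\kappa_2q_2)$. For even $\beta$, $H_a=n_a(\kappa_1P_1-\kappa_2P_2)$, so $\operatorname{tr}H_a=\eta n_a$ and $\operatorname{tr}(\sigma_bH_a)=\gamma n_an_b$. In both cases $w_a=n_a\psi$, which gives (5). The values of $\rho$ follow because $Q$ is unitary and $\|n\|=1$. ∎

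The two centroids share the unknown right factor $\psi$, so it can be cancelled. Write $\xi=(\xi_1,\xi_2)$.

**Corollary 3.** *Define real numbers $u_0,\dots,u_3$ by $-\xi_1\xi_2^*=u_0+\sum_au_ae_a$. Then*

$$\Xi(\xi):=\begin{bmatrix}|\xi_2|^2-u_3&u_0&u_1\\u_0&|\xi_1|^2-u_3&u_2\\u_1&u_2&u_3\end{bmatrix}=\rho\,nn^T. \tag{6}$$

*Hence $\xi$ identifies $Q$ up to equivalence whenever $(\kappa_1,\kappa_2)\ne0$. Moreover, $\xi$ is a stable centroid.*

*Proof.* Write (5) as $\xi_a=p_a\psi$. Direct multiplication gives

$$|p_1|^2=n_2^2+n_3^2,\qquad |p_2|^2=n_1^2+n_3^2,\qquad -p_1p_2^*=n_1n_2+n_3\mathbf n .$$

Since $\psi\psi^*=\rho$, this proves (6).

Near any nonzero point of the cone $\xi(X)$, normalizing a nonzero column of $\Xi$ gives $n$ as a smooth function of $\xi$. Its sign only fixes the labels of the sources. Next,

$$\psi=(p_1^*\xi_1+p_2^*\xi_2)/(1+n_3^2).$$

For even $\beta$, $\psi$ and $n$ give $\gamma$ and $\eta$. For odd $\beta$, applying $P_1$ and $-P_2$ to the first column of $\psi$ gives $\kappa_1q_1$ and $\kappa_2q_2$. In both cases $K$ is a polynomial in $n$ and $\psi$.

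Thus the inverse of $\xi$ exists and is locally Lipschitz away from zero. The unit vectors of $\xi(X)$ form a compact set, because $\rho\le\|\xi\|^2\le2\rho$. The inverse is Lipschitz on that set, and by homogeneity on the whole cone. ∎

### 3.3. Blind Parameter Estimation

#### 3.3.1. General result

Given an estimate $\hat\xi$, let $\hat n$ be a longest column of $\Xi(\hat\xi)$, normalized. If that matrix vanishes, take any unit vector. Set

$$\hat\theta=\tfrac12\arccos\hat n_3,\qquad \hat\alpha=\angle(\hat n_1+\mathrm j\hat n_2),$$

with $\angle0=0$. There is an absolute constant $C$ such that, whenever $\rho>0$,

$$\min_\pm\|\hat n\pm n\|\le C\,\|\hat\xi-\xi\|/\sqrt\rho . \tag{7}$$

To see this, put $\varepsilon=\|\hat\xi-\xi\|/\sqrt\rho$. As $\Xi$ is a fixed quadratic map, $\|\Xi(\hat\xi)-\rho nn^T\|=O(\rho\varepsilon)$ for $\varepsilon\le1$. Some column of $\rho nn^T$ has norm at least $\rho/\sqrt3$. For $\varepsilon$ below an absolute constant, the chosen column therefore has norm at least $\rho/2$ and lies within $O(\rho\varepsilon)$ of $\mathbb Rn$. For larger $\varepsilon$, (7) is trivial.

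Suppose we have $T$ i.i.d. samples of (1) with finite moments of order $2\beta$. The error of the sample cumulant tensor is $O_P(T^{-1/2})$, and its norm does not depend on $Q$. By (7), the estimator converges at this rate uniformly in $Q$, including at $\theta=\pi/4$.

#### 3.3.2. Particular cases

*Odd orders.* The pair has 8 real components. For real mixtures, $n_2=0$ and $\psi\in\operatorname{span}(1,e_2)$. Then $\xi_1\in\operatorname{span}(1,e_2)$ and $\xi_2\in\operatorname{span}(e_1,e_3)$, which leaves 4.

*Even orders.* Put $v_a=\operatorname{tr}H_a=\eta n_a$ and $S_{ab}=\operatorname{tr}(\sigma_bH_a)=\gamma n_an_b$. Then

$$\begin{aligned}\xi_1&=(S_{22}+S_{33})e_1+(v_3-S_{12})e_2-(v_2+S_{13})e_3,\\ \xi_2&=-(v_3+S_{12})e_1+(S_{11}+S_{33})e_2+(v_1-S_{23})e_3 .\end{aligned}$$

There are 6 real components. For real mixtures $S_{12}=0$, which leaves 5.

Section 5 shows that no complete centroid is smaller. For two sources, completeness just means that each $K\neq0$ gives a nonzero value $LK$ which determines $Q$ up to equivalence. This is because tensors with equivalent mixing matrices have their difference in $X$.

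## 4. MORE THAN TWO SOURCES

### 4.1. Stability

Let $\mathcal S$ be the closure of the cone $X-X$. By compactness of its unit sphere,

$$L\text{ is stable}\iff\ker L\cap\mathcal S=\{0\}. \tag{8}$$

The next lemma explains the role of stability. Part (a) shows that it controls the separation error, by the argument of Hoffman and Wielandt [12]. Part (b) shows that it is necessary if identification is to survive rounding of the weights; compare [11].

**Lemma 4.** *(a) For $K,K'\in X$ written as in (2), some permutation $\pi$ satisfies*

$$\sum_i|\kappa_i|^2\big(1-|q_i^Hq'_{\pi(i)}|^2\big)\le\|K-K'\|^2 .$$

*(b) Arbitrarily close to any unstable centroid is a centroid that takes the same value on two mixtures with inequivalent mixing matrices and no zero source cumulant.*

*Proof.* (a) Put $c_{ik}=|q_i^Hq'_k|$. The matrix $(c_{ik}^2)$ is doubly stochastic, and $|\langle\tau(q_i),\tau(q'_k)\rangle|=c_{ik}^\beta\le c_{ik}^3$. Hence

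$$\|K-K'\|^2\ge\sum_{i,k}c_{ik}^2\big(|\kappa_i|^2+|\kappa'_k|^2-2|\kappa_i\kappa'_k|c_{ik}\big)\ge\sum_{i,k}c_{ik}^2\,|\kappa_i|^2(1-c_{ik}^2).$$

By Birkhoff's theorem, $(c_{ik}^2)$ is a convex combination of permutation matrices, and the claim follows.

(b) By (8), $\ker L$ contains a unit tensor $D=\lim D_t$ with $D_t=K_t-K'_t$. After small perturbations, $K_t$ and $K'_t$ have inequivalent matrices and no zero cumulant. The maps $L-(LD_t)\operatorname{Re}\langle D_t,\cdot\rangle/\|D_t\|^2$ annihilate $D_t$ and tend to $L$. ∎

Write $\tau'_q(v)=\frac{d}{dt}\tau(q+tv)|_{t=0}$, which is real-linear in $v$. Let $\Omega$ be skew-Hermitian, and real for real mixtures. Replacing $Q$ by $Qe^{t\Omega}$ and $\kappa_i$ by $\kappa_i+t\dot\kappa_i$ gives a curve in $X$ with velocity

$$\sum_i\Big[\dot\kappa_i\,\tau(q_i)+\kappa_i\,\tau'_{q_i}\Big(\sum_kq_k\Omega_{ki}\Big)\Big]\in\mathcal S. \tag{9}$$

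The velocity lies in $\mathcal S$ because the difference quotients lie in $X-X$.

For a string $I$ of $\beta-2$ indices, let $M_I(K)$ be the matrix $(K_{abI})_{a,b}$. For $K\in X$, each slice $M_I(K)$ is a linear combination of the $q_iq_i^H$. The slices and their conjugate transposes therefore commute. Equations of this kind are studied in [13, 14].

**Lemma 5.** *Let $K\in X$ be admissible. Suppose $H\in\mathcal V$ is annihilated by the differential at $K$ of every real polynomial vanishing on $X$. Then $H$ has the form (9).*

*Proof.* By invariance under $G$, assume $Q$ is the identity. Let $M,M'$ range over the slice maps and their conjugate transposes. For $a\ne b$, put $\Delta_{ab}(M)=M(K)_{bb}-M(K)_{aa}$. By admissibility, this is nonzero for $I=a\cdots a$ or for $I=b\cdots b$.

Differentiating $[M,M']=0$ gives

$$M(H)_{ab}\,\Delta_{ab}(M')=M'(H)_{ab}\,\Delta_{ab}(M).$$

So there is a scalar $\Omega_{ab}$ with $M(H)_{ab}=\Omega_{ab}\Delta_{ab}(M)$ for all $M$. Applying this to $M$ and $M^H$ gives $\Omega_{ab}=-\Omega_{ba}^*$. Set $\Omega_{aa}=0$.

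Let $H_0$ be the velocity (9) for this $\Omega$, with $\dot\kappa=0$. Off the diagonal, $M(H_0)$ equals $[\Omega,M(K)]$, and hence equals $M(H)$. Thus every slice of $H-H_0$ is diagonal.

Tensors in $\mathcal V$ are symmetric in their odd positions and in their even positions. So $H-H_0$ vanishes unless all indices are equal. Taking its diagonal entries as the $\dot\kappa_i$ gives (9). ∎

### 4.2. A Closed Form for Any Number of Sources

**Theorem 6.** *Let $r\ge2$ and $\beta\ge3$. Almost every centroid $L$ of size $2d$ is stable and admits a real polynomial $\varphi$ and a polynomial map $\Phi:\mathbb R^{2d}\to\mathcal V$ such that*

$$\varphi(LK)>0,\qquad K=\Phi(LK)/\varphi(LK) \tag{10}$$

*for every admissible $K$. The joint eigenspaces of the slices of $\Phi(LK)$ are the lines spanned by the columns of $Q$.*

The stability assertion is an instance of the classical generic projection argument (cf. [8, 9]). The additional point is that a single formula covers all admissible mixtures, as (6) does for two sources.

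*Proof.* Let $Z$ be the Zariski closure of $X$ in $\mathcal V\otimes_{\mathbb R}\mathbb C$. Since $X$ is a semialgebraic cone of dimension at most $d$, $Z$ is a cone of complex dimension at most $d$. The Zariski closure $Y$ of $Z-Z$ is then a cone of dimension at most $2d$.

Almost every real linear form lowers the dimension of a given positive-dimensional algebraic cone. Repeating this $2d$ times shows that $\ker L\cap Y=\{0\}$ for almost every $L$, extended complex-linearly. Such an $L$ is injective on $Z$, and it is stable by (8).

Let $\mathcal A$ be the coordinate ring of $Z$, and $\mathcal B$ the subalgebra generated by the components $L_a$ of $L$. These components are homogeneous and have no common zero on $Z$ except the origin. Hence $\mathcal A$ is a finite $\mathcal B$-module.

Fix an admissible $K$, with maximal ideal $\mathfrak m\subset\mathcal A$. Let $\mathfrak n\subset\mathcal B$ be the ideal generated by the $L_a-L_a(K)$. By Lemma 5, the Zariski tangent space of $Z$ at $K$ is the complexification of a real subspace contained in $\mathcal S$. Thus $L$ is injective on it, which means that

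$$\mathfrak m=\mathfrak n\mathcal A+\mathfrak m^2 .$$

Since $L$ is injective on $Z$, the Nullstellensatz shows that $\mathfrak n\mathcal A$ contains a power of $\mathfrak m$. Iterating the displayed identity gives $\mathfrak m=\mathfrak n\mathcal A$, and so $\mathfrak n(\mathcal A/\mathcal B)=\mathcal A/\mathcal B$. By Nakayama's lemma, some $f\in\mathcal B$ has $f(K)=1$ and $f\mathcal A\subset\mathcal B$.

Now let $f_1,\dots,f_s$ generate the ideal $\{f\in\mathcal B:f\mathcal A\subset\mathcal B\}$. We have just shown that they have no common admissible zero. By definition of this ideal, there are polynomials $\varphi_l$ and polynomial maps $\Phi_l$ with $f_l(K)=\varphi_l(LK)$ and $f_l(K)K=\Phi_l(LK)$ on $Z$. For real arguments, put

$$\varphi=\sum_l|\varphi_l|^2,\qquad \Phi=\operatorname{Re}\sum_l\varphi_l^*\,\Phi_l,$$

where $\operatorname{Re}$ projects $\mathcal V\otimes_{\mathbb R}\mathbb C$ onto $\mathcal V$. This gives (10).

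Finally, the eigenvalues of the slices of $K$ on $q_i$ form the tensor $\kappa_i\,q_i\otimes q_i^*\otimes\cdots$ of order $\beta-2$. These $r$ tensors are orthogonal and at most one is zero, so they are distinct. ∎

## 5. IDENTIFIABILITY CONSTRAINTS ON THE SIZE

Cohomology in this section has coefficients in $\mathbb F_2$.

### 5.1. Odd Orders

**Theorem 7.** *Let $\beta\ge3$ be odd and $r\ge2$. Every stable centroid has size $N\ge\delta r^2$. For $r=2$, the same holds for every complete centroid.*

*Proof.* We build a family of tensors in $\mathcal S$ that behaves like the unit sphere of $r\times r$ matrices, and then use a Borsuk–Ulam argument.

*Step 1: the parameter space.* Consider pairs $(Q,R)$, where $Q\in G$ and $R$ is lower triangular over the same field, with real diagonal and $\|R\|=1$. Identify $(Q,R)$ with $(Q\Gamma,\Gamma R)$ for every diagonal sign matrix $\Gamma$. The quotient $E$ is a closed manifold of dimension $\delta r^2-1$, and $R\mapsto-R$ is a free involution on it. Let $h\in H^1(E/\pm)$ be the class of the double cover.

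The product $V=QR$ defines a smooth odd map from $E$ to the unit sphere of matrices. By Gram–Schmidt, each invertible $V$ has exactly one preimage. The induced map $E/\pm\to\mathbb{RP}^{\delta r^2-1}$ therefore has degree one modulo two, and $h^{\delta r^2-1}\ne0$.

A continuous odd map $E\to\mathbb R^N\setminus\{0\}$ would make $h$ a pullback from $\mathbb{RP}^{N-1}$, so that $h^N=0$. Such a map can exist only if $N\ge\delta r^2$.

*Step 2: the tensors.* Let $v_i=\sum_{k\ge i}q_kR_{ki}$ be the columns of $V$, and put

$$D(Q,R)=\sum_i\tau'_{q_i}(v_i).$$

Because $\beta$ is odd, $\tau'_{-q}=\tau'_q$. Hence $D$ is well defined on $E$, and it is odd in $R$.

In the basis $Q$, the entry of $D$ with indices $(k,i,\dots,i)$ equals $R_{ki}$ for $k>i$ and $\beta R_{ii}$ for $k=i$. Only the $i$th summand contributes to this entry, since the $l$th summand is supported on strings containing $l$ at least $\beta-1\ge2$ times. So $D$ never vanishes.

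*Step 3: $D$ lies in $\mathcal S$.* In (9), take $\kappa_i=\varepsilon^i$ and $\dot\kappa_i=\beta R_{ii}$. Take $\Omega$ skew-Hermitian with zero diagonal and $\Omega_{ki}=R_{ki}/\kappa_i$ for $k>i$. Since $\tau'_q(q)=\beta\tau(q)$, the velocity is

$$D(Q,R)-\sum_{k<i}\varepsilon^{i-k}\,\tau'_{q_i}(q_kR_{ik}^*).$$

Letting $\varepsilon\to0$ gives $D(Q,R)\in\mathcal S$. If $L$ is stable, $L\circ D$ is odd and has no zero, by (8). Step 1 then gives $N\ge\delta r^2$.

*Step 4: two sources.* Here we can replace $D$ by an actual difference. For small $\varepsilon>0$, let $a_\pm=q_1\pm\varepsilon v_1$, and let $b_\pm$ be the orthogonal projection of $q_2$ onto $a_\pm^\perp$. The tensors $K_\pm=\tau(a_\pm)\pm\varepsilon\beta R_{22}\tau(b_\pm)$ lie in $X$. Put

$$D_\varepsilon=\frac{K_+-K_-}{2\varepsilon}=\frac{\tau(a_+)-\tau(a_-)}{2\varepsilon}+\beta R_{22}\,\frac{\tau(b_+)+\tau(b_-)}2 .$$

With $V$ fixed, reversing $q_1$ sends $a_\pm$ to $-a_\mp$ and $b_\pm$ to $b_\mp$. Reversing $q_2$ changes the signs of $b_\pm$ and $R_{22}$. Both operations preserve $D_\varepsilon$, so it is defined on $E$. It is also odd in $R$.

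As $\varepsilon\to0$, $D_\varepsilon$ converges uniformly to $D$, so it has no zero for small $\varepsilon$. If $L$ is complete, $L\circ D_\varepsilon$ has no zero either, and Step 1 applies. ∎

Since $2d=\delta r(r+1)$ at odd orders, Theorems 6 and 7 agree within a factor $1+1/r$. Moreover, for $N<\delta r^2$, almost every centroid confuses two inequivalent mixtures with no zero source cumulant. Indeed, the centroids that never do so form a semialgebraic set. By Lemma 4(b) it has empty interior, and hence measure zero.

### 5.2. Even Orders

**Theorem 8.** *Let $\beta\ge4$ be even.*

*(a) For $r=2$, a complete centroid has size at least 5 for real mixtures and at least 6 for complex mixtures.*

*(b) For real mixtures, a stable centroid has size at least $r^2-\lfloor r^2/4\rfloor+\lfloor r/2\rfloor$.*

*(c) For complex mixtures, a stable centroid has size at least $r^2$.*

*Proof.* (a) Let $M$ be the set of $K\in X$ with $\gamma^2+\eta^2=1$. By the proof of Corollary 3, $M$ is the quotient of $S^\delta\times S^1$ by $(n,\gamma,\eta)\sim(-n,\gamma,-\eta)$. This is a cylinder over $S^\delta$ with antipodal points identified at each end. Hence $M\cong\mathbb{RP}^k\#\mathbb{RP}^k$, where $k=\delta+1$.

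The group $H^1(M)$ has a basis $a,b$ with $ab=0$ and $a^k=b^k\ne0$. The only classes in it with vanishing $k$th power are $0$ and $a+b$.

Suppose $L$ is complete and $N\le k+2$. Then $K\mapsto LK/\|LK\|$ embeds $M$ in $S^{k+1}$. We rule this out by a classical argument of Hopf, using Čech cohomology. By Alexander duality, the complement of $M$ has two components $U_1,U_2$, and the compact sets $A_i=S^{k+1}\setminus U_i$ satisfy $H^k(A_i)=0$. Since $H^2(S^{k+1})=0$, the Mayer–Vietoris map $H^1(A_1)\oplus H^1(A_2)\to H^1(M)$ is onto. So $H^1(M)$ is spanned by classes with vanishing $k$th power, a contradiction. Thus $N\ge\delta+4$.

(b) Put $m=\lfloor r/2\rfloor$ and $T_{ik}=\tau'_{q_i}(q_k)$. Let $W_Q$ be the span of the $d+m$ nonzero orthogonal tensors

$$\tau(q_i)\ \ (1\le i\le r),\qquad T_{ik}\ \ (i<k),\qquad T_{2b,2b-1}\ \ (1\le b\le m).$$

We first show that $W_Q\subset\mathcal S$. Take an element with coefficient $c_{ik}$ on $T_{ik}$. As $\mathcal S$ is closed, we may assume these coefficients are nonzero. In (9), choose

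$$\kappa_{2b-1}=\varepsilon^bc_{2b-1,2b},\qquad \kappa_{2b}=-\varepsilon^bc_{2b,2b-1},$$

with $\kappa_r=\varepsilon^{m+1}$ if $r$ is odd, and take $\Omega_{ki}=c_{ik}/\kappa_i$ for $i<k$. The velocity is

$$\sum_i\dot\kappa_i\tau(q_i)+\sum_{i<k}c_{ik}\Big(T_{ik}-\frac{\kappa_k}{\kappa_i}T_{ki}\Big).$$

For the appropriate $\dot\kappa_i$, it tends to the given element as $\varepsilon\to0$.

The spaces $W_Q$ form a vector bundle $W$ over the flag manifold $F=O(r)/\{\pm1\}^r$. Let $\ell_i$ be the line bundle $\mathbb Rq_i$, and $y_i$ its first Stiefel–Whitney class. By Borel [15], $H^*(F)$ is $\mathbb F_2[y_1,\dots,y_r]$ modulo the ideal generated by the symmetric polynomials without constant term.

The value of a class $f$ on $[F]$ is the coefficient of $(y_1\cdots y_r)^{r-1}$ in $f\Delta$, where $\Delta=\prod_{i<k}(y_i+y_k)$. Indeed, this functional is nonzero and is supported in the top degree. It vanishes on the ideal, because $\Delta$ times a nonconstant elementary symmetric polynomial is an alternant in which every monomial has an exponent at least $r$.

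Since $\beta$ is even, $\tau(q_i)$ spans a trivial bundle and $T_{ik}$ spans $\ell_i\otimes\ell_k$. The product $\prod_{i<k}(1+y_i+y_k)$ is symmetric, so it equals 1 in $H^*(F)$. A stable $L$ embeds $W$ in the trivial bundle of rank $N$. Its complement has rank $N-d-m$ and total Stiefel–Whitney class

$$\omega=\prod_{b=1}^m(1+y_{2b-1}+y_{2b})^{-1}.$$

Put $t_b=y_{2b}$ and $g=\prod_bt_b^{\,r+1-2b}$, which has degree $m(r-m)$. We evaluate $g\omega$ on $[F]$.

If $r$ is odd, extracting the coefficient of $y_r^{r-1}$ just deletes $y_r$ from $\Delta$. For a polynomial $p$ of degree below $r$ and a unit $c$, the coefficient of $y^{r-1}$ in $p(y)/(c+y)$ is $c^{-r}p(c)$, in characteristic two. Extracting the coefficient of each $y_{2b-1}^{r-1}$ from $\omega\Delta$ therefore leaves

$$\prod_b(1+t_b)^{-r}\prod_{b<b'}(t_b+t_{b'})^2(1+t_b+t_{b'})^2 .$$

The part of lowest degree is the Vandermonde determinant in the $t_b^2$. It contains $\prod_bt_b^{2b-2}$ with coefficient 1, so $g\omega$ evaluates to 1.

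Hence $\omega$ is nonzero in degree $\binom r2-m(r-m)$. Stiefel–Whitney classes vanish above the rank of the bundle, so

$$N\ge d+m+\binom r2-m(r-m)=r^2-\lfloor r^2/4\rfloor+\lfloor r/2\rfloor .$$

(c) This is the parameter count. Take $Q$ to be the identity and all $\kappa_i=1$. As in Lemma 5, the velocity (9) determines $\dot\kappa$ and the off-diagonal part of $\Omega$. So $\mathcal S$ contains a linear space of dimension $r^2$, on which a stable $L$ is injective. ∎

## 6. CONCLUSIONS

At every order, the cumulants used in [1] fail to determine some complex mixtures at $45^\circ$. The pair (4) removes these exceptions while keeping a quadratic closed form for both real and complex data. It is accurate uniformly over the mixing matrix, and it has the least size of any complete centroid. For $r$ sources, a rational closed form valid for all admissible mixtures exists at size $2d$. At odd orders this size is optimal among stable centroids within a factor $1+1/r$.

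Three limitations remain for $r>2$. The lower bounds assume stability and are not proved for every complete centroid. At even orders, they differ asymptotically from the upper bounds by a factor $4/3$ for real mixtures and $2$ for complex ones. Finally, Theorem 6 gives no bound on the degree of (10), so it does not provide a fast algorithm.
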